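# A SHORT CONVERGENCE PROOF FOR A RELAXED INERTIAL FORWARD-BACKWARD-FORWARD METHOD IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Kesornprom and Cholamjiak for a projected, relaxed forward-backward-forward method with adaptive stepsizes and summable nonnegative inertial parameters. One triangle inequality handles the relaxation, and one chain of scalar inequalities handles the inertia. Neither maximal monotonicity nor any lemma on recursive inequalities is used. We assume that the set onto which the method projects contains a minimizer. This condition is tacit in the original proof and is necessary for the conclusion. The same argument allows $0<\liminf\rho_n\le\limsup\rho_n<2/(1+\mu)$ for the relaxation parameters, where $\mu\in(0,1)$ is the stepsize constant. The original upper bound is $1$.

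**Keywords.** Adaptive stepsize; Convex minimization; Inertia; Relaxation; Tseng's method; Weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $f:H\to\mathbb R$ is convex and differentiable with an $L$-Lipschitz gradient, $L>0$. We consider the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

and write $S=\operatorname{argmin}F$.

Tseng [1] treated (1.1), and monotone inclusions more generally, by the iteration

$$y_n=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(x_n)),\qquad x_{n+1}=y_n-\lambda_n(\nabla f(y_n)-\nabla f(x_n)).$$

Solodov and Svaiter [2] recognized it as an instance of their hybrid proximal extragradient (HPE) method, a proximal point method with relative errors. A recent short proof for this basic iteration is given by Le, Tran, Pham and Vo [3, Theorem 3].

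Alvarez and Attouch [4] added the inertial term $\theta_n(x_n-x_{n-1})$ to the proximal point method. Alves and Marcavillaca [5] combined this term with under-relaxed HPE steps. Boţ, Sedlmayer and Vuong [6] combined it with relaxed Tseng steps and adaptive stepsizes, for nondecreasing $\{\theta_n\}$.

In 2023, Kesornprom and Cholamjiak [7] studied a version of the last method that ends each iteration with a projection onto a closed convex set $\Omega$ (Algorithm 3.1 below). Their Theorem 3.1 asserts weak convergence to a point of $S$ when $\sum\theta_n<\infty$ and the relaxation parameters satisfy $0<\liminf\rho_n\le\limsup\rho_n<1$. This assertion requires $S\cap\Omega\neq\emptyset$, a condition omitted from their statement (see Remark 3.1).

We prove the theorem under exactly this necessary condition. Two observations shorten the proof. First, the relaxed step is itself an unrelaxed HPE step with stepsize $\rho_n\lambda_n$, so Tseng's intermediate point need not be estimated. Second, the bound that the triangle inequality gives for the distance from the extrapolated point to a solution is eventually nonincreasing, up to a convergent factor. A single squeeze then yields both the convergence of the distances and the vanishing of the residual. Section 4 compares the argument with earlier proofs and identifies the borrowed ideas.

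## 2. Basic Definitions and Lemmas

For a proper convex function $h$, the notation $u\in\partial h(y)$ means that $h(y)$ is finite and $\langle u,y-p\rangle\ge h(y)-h(p)$ for all $p\in H$. We use the following textbook facts [8].

- The point $y=\operatorname{prox}_{\lambda g}(x)$, $\lambda>0$, is characterized by $(x-y)/\lambda\in\partial g(y)$. Adding the gradient inequality for $f$ at $y$ gives
$$\frac{x-y}{\lambda}+\nabla f(y)\in\partial F(y). \tag{2.1}$$
- The projection onto a nonempty closed convex set $\Omega$ satisfies $\|P_\Omega z-p\|\le\|z-p\|$ for $z\in H$ and $p\in\Omega$.
- Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous.

Expanding both squares on the left about $y$ gives, for all $w,z,y,p\in H$,

$$\|w-p\|^2-\|z-p\|^2=\|w-y\|^2-\|z-y\|^2+2\langle w-z,y-p\rangle. \tag{2.2}$$

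The only lemma we need is Opial's, and we include its usual proof.

**Lemma 2.1.** [9] *Let $\emptyset\ne C\subset H$. If $\{\|x_n-p\|\}$ converges for every $p\in C$, and every weak subsequential limit of $\{x_n\}$ lies in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak subsequential limits $p,p'$ coincide. The quantity $2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$ converges. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

## 3. Main Results

We first recall the method of [7].

**Algorithm 3.1.**

**Initialization:** Fix $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, inertial parameters $\theta_n\ge0$, relaxation parameters $\rho_n$, and a nonempty closed convex set $\Omega\subset H$.

**Iterative step:** For $n\ge1$, put

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
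y_n&=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\
z_n&=(1-\rho_n)w_n+\rho_n\big(y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n))\big),\\
x_{n+1}&=P_\Omega z_n,\\
\lambda_{n+1}&=\min\left\{\lambda_n,\ \frac{\mu\|y_n-w_n\|}{\|\nabla f(y_n)-\nabla f(w_n)\|}\right\},
\end{aligned}$$

where the fraction is read as $+\infty$ if its denominator vanishes.

**Theorem 3.1.** *Let $f$ and $g$ be as in Section 1, and let $\{x_n\}$ be given by Algorithm 3.1. Suppose that $S\cap\Omega\neq\emptyset$ and*

$$\sum_{n=1}^\infty\theta_n<\infty,\qquad 0<\liminf_{n\to\infty}\rho_n\le\limsup_{n\to\infty}\rho_n<\frac2{1+\mu}.$$

*Then $\{x_n\}$ converges weakly to a point of $S\cap\Omega$.*

*Proof.* **Step 1: one iteration.** The fraction in the stepsize rule is at least $\mu/L$. So $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}>0$, and therefore $\lambda_n/\lambda_{n+1}\to1$.

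Take $n$ large enough that $\rho_n>0$. Since

$$z_n-y_n=(1-\rho_n)(w_n-y_n)+\rho_n\lambda_n(\nabla f(w_n)-\nabla f(y_n)),$$

the triangle inequality and the stepsize rule give

$$\|z_n-y_n\|\le q_n\|w_n-y_n\|,\qquad q_n:=|1-\rho_n|+\mu\rho_n\frac{\lambda_n}{\lambda_{n+1}}. \tag{3.1}$$

By the definition of $z_n$ and (2.1),

$$\frac{w_n-z_n}{\rho_n\lambda_n}=\frac{w_n-\lambda_n\nabla f(w_n)-y_n}{\lambda_n}+\nabla f(y_n)\in\partial F(y_n). \tag{3.2}$$

The continuous function $t\mapsto|1-t|+\mu t$ is less than $1$ on $(0,2/(1+\mu))$, and $\rho_n$ eventually stays in a compact subset of this interval. Thus $\limsup q_n<1$, and there are $c>0$ and $N$ such that $1-q_n^2\ge c$ and $2\rho_n\lambda_n\ge c$ for $n\ge N$.

Fix $p\in S\cap\Omega$. Then $\|x_{n+1}-p\|\le\|z_n-p\|$ and $F(y_n)\ge F(p)$. For $n\ge N$, (2.2), (3.1) and (3.2) therefore give

$$\begin{aligned}
\|w_n-p\|^2-\|x_{n+1}-p\|^2&\ge\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-z_n,y_n-p\rangle\\
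&\ge c\|w_n-y_n\|^2+c\big(F(y_n)-F(p)\big)\ \ge\ 0.
\end{aligned} \tag{3.3}$$

**Step 2: the squeeze.** Put

$$a_n=\|x_n-p\|,\qquad b_n=a_n+\theta_n(a_n+a_{n-1}).$$

For $n\ge N$ we have

$$b_{n+1}-2\theta_{n+1}b_n\ \le\ a_{n+1}\ \le\ \|w_n-p\|\ \le\ b_n. \tag{3.4}$$

Indeed, the last inequality is the triangle inequality and the middle one follows from (3.3). The first then holds because $a_{n+1}$ and $a_n$ are both at most $b_n$.

The two ends of (3.4) give $b_{n+1}\le(1+2\theta_{n+1})b_n\le e^{2\theta_{n+1}}b_n$. Hence the nonnegative sequence $b_ne^{-2(\theta_1+\dots+\theta_n)}$ is nonincreasing for $n\ge N$. As $\sum\theta_n<\infty$, it follows that $\{b_n\}$ converges and that both ends of (3.4) tend to its limit. So $\|x_{n+1}-p\|$ and $\|w_n-p\|$ converge to the same finite number, and (3.3) yields

$$\|w_n-y_n\|\to0,\qquad F(y_n)\to\min F.$$

**Step 3: the limit.** By Step 2, $\{\|x_n-p\|\}$ converges for every $p\in S\cap\Omega$. In particular $\{x_n\}$ is bounded, so

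$$\|x_n-y_n\|\le\theta_n\|x_n-x_{n-1}\|+\|w_n-y_n\|\to0.$$

If a subsequence $\{x_{n_k}\}$ converges weakly to $\bar x$, then so does $\{y_{n_k}\}$, and $F(\bar x)\le\lim F(y_{n_k})=\min F$. Also $\bar x\in\Omega$, because $x_n\in\Omega$ for $n\ge2$. Lemma 2.1 with $C=S\cap\Omega$ finishes the proof. □

**Remark 3.1.** The statement in [7] assumes only $S\neq\emptyset$. However, inequality (3.3) of that paper applies the projection estimate to an arbitrary $x^*\in S$, and so tacitly uses $S\subset\Omega$.

Without some link between $S$ and $\Omega$ the statement is false. For $H=\mathbb R$, $f(x)=x^2/2$, $g=0$ and $\Omega=[1,2]$, we have $S=\{0\}$ but $x_n\ge1$ for all $n\ge2$. In general any weak limit of $\{x_n\}$ lies in $\Omega$, so the conclusion of [7, Theorem 3.1] forces $S\cap\Omega\ne\emptyset$. Since $2/(1+\mu)>1$, Theorem 3.1 above proves that result in every case in which its conclusion can hold. It also covers the unrelaxed choice $\rho_n\equiv1$.

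## 4. Comparison with Earlier Proofs

The only earlier proof of this particular theorem that we know is the one in [7]. Table 1 shows what has been removed.

TABLE 1. The two proofs.

| Task | Proof in [7] | Proof above |
|---|---|---|
| Relaxed step | Estimate for an auxiliary point, then the identity for norms of convex combinations | Triangle inequality (3.1) and identity (2.2) |
| Boundedness | Quoted lemma on two-term recursions | Chain (3.4) |
| Convergence of distances | Summability of $\theta_n\Vert x_n-x_{n-1}\Vert$ and a second quoted lemma | The same chain |
| Vanishing residual | Separate expansion of $\Vert w_n-x^*\Vert^2$ | The same chain |
| Limit lies in $S$ | Closedness of the graph of a maximal monotone operator | Lower semicontinuity of $F$ |
| Limit lies in $\Omega$ | Asymptotic regularity and the demiclosedness principle | $x_n\in\Omega$ for $n\ge2$ |
| Residuals shown to vanish | Eleven | Three |

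The closest related results do not contain the theorem as they stand.

- The short proof of [3, Theorem 3] concerns the method without inertia, relaxation or projection, and it uses maximal monotonicity.
- The result [5, Theorem 2.4] has constant relaxation and no projection. It assumes $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, which here would first have to be proved. Its proof uses a separate estimate for relaxed steps, an Alvarez–Attouch lemma on second-order recursions, and a closedness property of enlargements of maximal monotone operators.
- The result [6, Theorem 3] has no projection and requires nondecreasing $\theta_n\ge0$. Such a sequence is summable only if it is zero. The proof passes through the auxiliary point, a Lyapunov function, the Alvarez–Attouch lemma and maximal monotonicity.

These three papers treat general monotone inclusions, and [5, 6] allow nonsummable inertia. We make no claim about those settings.

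Several ingredients of our proof are known. The use of an identity such as (2.2) with a relative error bound is the HPE argument of [2], and it also appears in [3]. The stepsize bounds are those of [6, Proposition 2]. The threshold $2/(1+\mu)$ occurs, for zero inertia, in [6, Remark 2]. The growth factor $1+2\theta_n$ appears in the boundedness lemma of Hanjing and Suantai [10]. Objective values for forward-backward-forward schemes were estimated by Banert and Boţ [11, Section 4.3], and identifying limits by lower semicontinuity is classical for proximal methods. What we have not found in the earlier proofs is the absorption of the relaxation by (3.1) and the chain (3.4), which replaces three separate arguments.

## 5. Conclusion

When $\Omega$ contains a minimizer, the convergence theorem of Kesornprom and Cholamjiak follows from the one-step estimate (3.3), the chain (3.4) and Opial's lemma. The proof keeps their assumption of summable nonnegative inertial parameters and enlarges their upper bound on $\limsup\rho_n$ from $1$ to $2/(1+\mu)$. When $\Omega$ contains no minimizer, the iterates cannot converge weakly to one.

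## References

[1] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.

[2] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323-345.

[3] B.K. Le, M.T. Tran, T.T.T. Pham, K.T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552, 2026.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[5] M. Marques Alves, R.T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, arXiv:1812.02138, 2018.

[6] R.I. Boţ, M. Sedlmayer, P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886, 2020.

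[7] S. Kesornprom, P. Cholamjiak, A new relaxed inertial forward-backward-forward method for solving the convex minimization problem with applications to image inpainting, Appl. Set-Valued Anal. Optim. 5 (2023), 439-450.

[8] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[10] A. Hanjing, S. Suantai, A fast image restoration algorithm based on a fixed point and optimization method, Mathematics 8 (2020), 378.

[11] S. Banert, R.I. Boţ, A forward-backward-forward differential equation and its asymptotic properties, arXiv:1503.07728, 2015.
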